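# Lower Bounds for Integer Multicommodity Flows with Few Commodities and Large Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastav and Stangier showed that a fractionally solvable multiflow problem in an undirected graph $G=(V,E)$ has an integer solution serving a $(1-\epsilon)$-fraction of every request, once capacities and requests are $\Omega(\epsilon^{-2}\log m)$. Here $m$ counts the supply and demand edges. We ask whether the capacity hypothesis can be dropped when the requests are far larger and the number $k$ of commodities is constant.

a) For every capacity $B$, every $0<\epsilon<1$ and every sufficiently large *constant* $k$, it is NP-hard to distinguish integrally solvable instances from those in which less than a $(1-\epsilon)$-fraction of the total request can be served. This holds for fractionally solvable instances with all capacities equal to $B$ and all requests at least $m/k^2$. For an absolute constant $\alpha>0$ and $(\ln k)^{-\alpha}\le\epsilon\le\frac9{10}$, it holds up to $B=\alpha\epsilon^{-2}\ln\ln k$. Letting $k$ grow, we obtain for each fixed $\epsilon\le\frac9{10}$ unconditional examples with capacities $\Omega(\epsilon^{-2}\log\log m)$ and requests at least $m^{0.9}$.

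b) The linear size of the requests in a) is best possible. Every fractionally solvable instance can be solved integrally in polynomial time after lowering each request by $2|V|$.

**Keywords:** multicommodity flows, randomized rounding, integrality gaps, hardness of approximation.

## 1 Introduction

**(a) The Problem:**

An instance $(G,H,c,r)$ consists of an undirected supply graph $G=(V,E)$, a demand graph $H=(T,D)$ with $T\subseteq V$, integer capacities $c$ on $E$ and integer requests $r$ on $D$. A multiflow sends a flow of some value $f(d)$ between the ends of each commodity $d\in D$. It is *subject to $c$* if the total flow on each edge $e$ is at most $c(e)$. The instance is fractionally (integrally) *solvable* if some fractional (integer) multiflow subject to $c$ has $f\ge r$. Put $k=|D|$ and $m=|E|+|D|$.

For fractionally solvable instances and $\epsilon\le\frac9{10}$, Srivastav and Stangier [13] find an integer multiflow with $f\ge(1-\epsilon)r$ in polynomial time, provided that $c$ and $r$ are both $\Omega(\epsilon^{-2}\log m)$. They ask whether a factor $\frac12$ survives for smaller values. Their own negative example has two commodities, unit capacities and arbitrarily large requests, and it loses only about half of the total request. This suggests the following question.

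**(1.1) Large Demand Problem**

Fix $B\in\mathbb N$ and $0<\epsilon<1$, and consider fractionally solvable instances with $c\ge B$. How large must the requests be to guarantee an integer multiflow with $f\ge(1-\epsilon)r$? Does a constant number of commodities make such a flow easy to find when it exists?

**(b) The Results:**

Put
$$\varphi(\epsilon)=-\epsilon-\ln(1-\epsilon)=\frac{\epsilon^2}2+\frac{\epsilon^3}3+\cdots .$$
This is the exponent that governs randomized rounding: a sum of independent Bernoulli trials with mean $(1-\epsilon)B$ exceeds $B$ with probability at most $e^{-B\varphi(\epsilon)}$. The same exponent appears in our lower bound.

**Theorem** *There is an absolute constant $C$ with the following property. Fix integers $B\ge1$, $k\ge3$ and a number $0<\epsilon<1$ such that*
$$\ln\ln k\ \ge\ C\Big(B\varphi(\epsilon)+\ln\frac{2B}{\epsilon}\Big). \tag{1}$$
*Consider fractionally solvable instances with $k$ commodities, all capacities equal to $B$, and all requests equal to a number $R\ge(|V|+|E|)/k^2$. It is NP-hard to distinguish the following two cases:*

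*(I) the instance is integrally solvable;*

*(II) every integer multiflow subject to $c$ has $\sum_d f(d)<(1-\epsilon)\sum_d r(d)$.*

*Instances of type (II) exist with arbitrarily large $R$.* □

We draw three consequences in Section 4, with an absolute constant $\alpha>0$.

- For $(\ln k)^{-\alpha}\le\epsilon\le\frac9{10}$, hardness persists for all $B\le\alpha\epsilon^{-2}\ln\ln k$.
- For fixed $k$ and $B\le\alpha\ln\ln k$, the maximum integer $k$-commodity flow is NP-hard to approximate within $(\ln k)^{\alpha/B}$.
- The theorem of [13] becomes false if its capacity bound is lowered to a small multiple of $\epsilon^{-2}\log\log m$, even if its request bound is raised to $m^{0.9}$.

Some growth of $k$ with $B$ is necessary. If $B\ge k/\epsilon$, one can scale the fractional flow and round each commodity separately, which gives $f\ge\lfloor(1-\epsilon)r\rfloor$.

The order of the requests cannot be increased. In Section 5 we show that $f\ge r-2|V|$ can be achieved in polynomial time for every fractionally solvable instance. This answers the first question of (1.1).

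**Corollary** *For fixed $B$ and $\epsilon$, the least request size that guarantees $f\ge(1-\epsilon)r$ in all fractionally solvable instances with $c\ge B$ is $\Theta(|V|)$.* □

**(c) The Methods:**

The lower bounds of [1, 2] for undirected routing use networks of nearly large girth, in which leaving a prescribed route forces a long detour. With constantly many commodities and linear requests, our terminals have linear degree. The network then has many short cycles, and a path can change its route at any terminal.

We therefore require large girth only in a fixed *template* graph, onto which the network projects. The template determines the commodities. The input of the reduction determines only how the routes of these commodities share edges. The projection is locally injective away from the terminals, and a typical flow path visits few terminals. Together these facts force most flow paths to follow a prescribed route throughout one common window of the network.

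The template is also a good sampler. Inside the window, an arbitrary integer multiflow behaves like an *independent* randomized rounding of the encoded packing problem. A lower estimate for the binomial tail then exhibits an overloaded edge.

**(d) Related Work**

The closest work is that of Andrews, Chuzhoy, Guruswami, Khanna, Talwar and Zhang [1], which builds on Andrews and Zhang [2]. For congestion $B=O(\log\log|V|/\log\log\log|V|)$, they prove integrality gaps and hardness factors $(\log|V|)^{\Omega(1/B)}$. The hardness assumes that NP has no zero-error quasi-polynomial algorithms. After scaling, their gap already excludes a factor $\frac12$ when $c$ and $r$ are both bounded. Chalermsook, Chuzhoy, Ene and Li [5] prove related hardness for integral concurrent flow.

These reductions use a number of commodities that grows with the input. We do not improve their factors as functions of $|V|$. What is new here is the constant number of commodities and the linear requests, together with the dependence on $\epsilon$, under P ≠ NP.

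For two commodities, integer feasibility is NP-complete [6] and maximization is MAX SNP-hard [10]. For bounded total request the problem is polynomial [12]. Maximization is also MAX SNP-hard on trees with many commodities [8]. We know of no earlier hardness factor for undirected edge capacities and fixed $k$ that tends to infinity with $k$.

Prescribed routes through shared edges, and the use of girth to exclude detours, come from [1, 2]. The rows in Section 2 adapt the complementary-set gadget of Lund and Yannakakis [9]. Section 5 is an elementary dimension count in the manner of Beck and Fiala [3]. A related rounding, for two commodities and graphs with a small vertex cover, appears in [4].

## 2 Packing Systems that Resist Randomized Rounding

Throughout Sections 2 and 3 we fix $B$ and $\epsilon$ and write
$$\theta=1-\epsilon,\qquad \beta=\frac{\theta\epsilon}{2},\qquad \Lambda=B\varphi(\epsilon)+\ln\frac{2B}\epsilon .$$
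All constants hidden in $O(\cdot)$ are absolute.

**(2.1) Packing Systems**

A *$\sigma$-bounded packing system* consists of a finite set $M$ of items, a list of nonempty subsets of $M$ called rows, and a target $R\in\mathbb N$. Each row has at most $\sigma$ items, each item lies in at least one and at most $\sigma$ rows, and $|M|\le\sigma R$.

A *packing* is a map $\mu:M\to[0,1]$ with $\mu(A):=\sum_{h\in A}\mu(h)\le1$ for every row $A$. Its value is $\mu(M)$.

A *rounding* is a family of independent random variables $Y_{h,\nu}\in\{0,\dots,B\}$, for $h\in M$ and $1\le\nu\le B$, whose distributions depend only on $h$. Its value is $\sum_h\mathbb E Y_{h,1}$. The load of a row $A$ is
$$S_A=\sum_{h\in A}\sum_{\nu=1}^B Y_{h,\nu}.$$
The system is *$\xi$-resistant* if every rounding of value at least $(\theta-\beta)R$ has a row $A$ with $\mathbb P(S_A>B)\ge\xi$.

We first need a tail estimate in the direction opposite to the Angluin–Valiant inequality.

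**Lemma 2.1** *Let $p,p'>0$ and $\eta=1-p-p'\ge0$. Let $S$ be the sum of $2B$ independent bounded nonnegative integer random variables, of which $B$ have mean at least $p$ and the other $B$ have mean at least $p'$. Then*
$$\mathbb E(S-B)^+\ge\frac{pp'}{B}\,\rho^B,\qquad\text{where}\quad \rho=\max\Big\{4pp',\ 1-\frac{\eta^2}{4pp'}\Big\}.$$

**Proof.** If $\psi$ is convex and nondecreasing, then $\psi(y)\ge\psi(0)+y(\psi(1)-\psi(0))$ for all integers $y\ge0$. So a nonnegative integer variable $Y$ with mean at least $p$ satisfies $\mathbb E\psi(Y)\ge(1-p)\psi(0)+p\psi(1)$. Replacing the summands one at a time, we may therefore assume that they are Bernoulli trials with means exactly $p$ and $p'$.

The last trials of the two kinds both succeed with probability $pp'$. Put $n=B-1$. By the Cauchy–Schwarz inequality, the other $2n$ trials have sum $n$ with probability
$$\sum_{j=0}^n\binom nj^2\big(p(1-p')\big)^j\big(p'(1-p)\big)^{n-j}\ \ge\ \frac{\omega^n}{n+1},\qquad \omega=\Big(\sqrt{p(1-p')}+\sqrt{p'(1-p)}\Big)^2 .$$
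Hence $\mathbb P(S=B+1)\ge pp'\omega^{B-1}/B$.

Since $1-p'\ge p$ and $1-p\ge p'$, we have $\omega\ge(p+p')^2\ge4pp'$. Since $(1-p)(1-p')=pp'+\eta$, we also have
$$1-\omega=\Big(\sqrt{pp'+\eta}-\sqrt{pp'}\Big)^2\le\frac{\eta^2}{4pp'}.$$
Thus $\rho\le\omega\le1$, and the lemma follows. □

By a *formula* we mean a CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. Its *$\ell$-fold game* is the following bipartite graph with labels.

- $U$ is the set of $\ell$-tuples of clauses, and $W$ is the set of $\ell$-tuples of variables.
- $u\in U$ is adjacent to $w\in W$ if $w_i$ occurs in $u_i$ for all $i$. The degrees are $3^\ell$ in $U$ and $5^\ell$ in $W$.
- A label $a$ of $u$ chooses, separately for each $i$, one of the seven satisfying assignments of $u_i$. A label of $w$ is a vector $b\in\{0,1\}^\ell$.
- The edge $uw$ is satisfied if $a|_w=b$, where $(a|_w)_i$ is the value that $a_i$ gives to $w_i$.

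We use the following consequence of the PCP theorem.

**Fact** (Feige [7], Raz [11]) *There are constants $\delta,\delta'>0$ with the following properties. Call a formula* far *if every assignment violates at least a $\delta$-fraction of its clauses. It is NP-hard to distinguish satisfiable formulas from far ones. For a far formula and any $\ell\ge1$, no labelling satisfies more than a $2^{-\delta'\ell}$-fraction of the edges of the $\ell$-fold game.*

**(2.2) The Packing System of a Formula**

Let $\ell$ be the least integer with $2^{-\delta'\ell}\le\theta^4/2$, and put $\gamma=\theta^4/(4\ell)$. The items are the pairs $(u,a)$, where $u\in U$ and $a$ is a label of $u$. The target is $R=|U|$.

For each $w\in W$, each ordered pair $u,u'$ of neighbours of $w$ (possibly equal) and each $i\le\ell$, there is a row $A=A'\cup A''$, where
$$A'=\{(u,a):(a|_w)_i=0\},\qquad A''=\{(u',a):(a|_w)_i=1\}.$$
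The two halves are disjoint. When $u=u'$, the row consists of all items of $u$.

A row has at most $2\cdot7^\ell$ items, an item lies in at most $2\ell\cdot15^\ell$ rows, and $|M|=7^\ell R$. So the system is $\sigma$-bounded with $\sigma=30^\ell$.

**Lemma 2.2** *Let the formula be far, and let $\mu$ be a packing of value at least $\theta^2R$. Then for some row the numbers $p=\mu(A')$, $p'=\mu(A'')$ and $\eta=1-p-p'$ satisfy*
$$pp'\ge\frac\gamma2\qquad\text{and}\qquad\frac{\eta^2}{4pp'}\le\frac{\epsilon^2}{\gamma^2}.$$

**Proof.** For $w\in W$ and $b\in\{0,1\}^\ell$, let $\mu_w(b)$ be the average, over the neighbours $u$ of $w$, of $\sum_{a:\,a|_w=b}\mu(u,a)$. Put $\bar\mu_w=\sum_b\mu_w(b)$. The items of each $u$ form a row, so $\bar\mu_w\le1$. By biregularity, $\mathbb E_w\bar\mu_w=\mu(M)/R\ge\theta^2$ for uniform $w$.

Label the vertices independently, giving $u$ the label $a$ with probability at least $\mu(u,a)$, and $w$ the label $b$ with probability at least $\mu_w(b)$. The expected fraction of satisfied edges is at least $\mathbb E_w\sum_b\mu_w(b)^2$. By the Fact, this is at most $\theta^4/2$. As $\mathbb E_w\bar\mu_w^2\ge\theta^4$, we obtain
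$$\mathbb E_w\sum_{b\ne b'}\mu_w(b)\mu_w(b')\ge\theta^4/2,$$
where the sum is over ordered pairs.

Now choose a row $(w,u,u',i)$ uniformly. Given $w$, the neighbours $u$ and $u'$ are independent. Two distinct vectors differ in at least one of the $\ell$ coordinates, so
$$\mathbb E(pp')=\mathbb E_{w,i}\sum_{b_i=0,\ b'_i=1}\mu_w(b)\mu_w(b')\ \ge\ \frac1{2\ell}\cdot\frac{\theta^4}2=\gamma .$$
Also $\eta\ge0$ for every row, and $\mathbb E\eta=1-\mathbb E_w\bar\mu_w\le1-\theta^2\le2\epsilon$. Hence some row has
$$pp'\ge\frac\gamma2+\frac{\gamma\eta}{4\epsilon}.$$
This gives the first inequality, and also $\eta\le4\epsilon pp'/\gamma$. The second inequality follows because $pp'\le\frac14$. □

**Theorem 2.3** *There is a number $0<\xi\le1$, depending only on $B$ and $\epsilon$, such that $\sigma$, $1/\beta$ and $1/\xi$ are at most $e^{O(\Lambda)}$ and the system (2.2) has the following properties.*

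*(i) It always has a packing of value $R$.*

*(ii) If the formula is satisfiable, it has a 0-1 packing of value $R$.*

*(iii) If the formula is far, it is $\xi$-resistant.*

**Proof.** (i) For each $u$, give weight $\frac12$ to two labels. One makes exactly the first literal of each clause true, and the other makes exactly the remaining two true. These labels are complementary, so each half of each row has weight $\frac12$.

(ii) Choose the labels induced by a satisfying assignment. Every row then contains exactly one chosen item.

(iii) Put
$$\rho_0=\max\Big\{2\gamma,\ 1-\frac{\epsilon^2}{\gamma^2}\Big\},\qquad \zeta=\min\Big\{\beta,\ \frac{\gamma\rho_0^B}{2B}\Big\},\qquad \xi=\frac{\zeta}{\sigma B^2}.$$
Take a rounding of value at least $(\theta-\beta)R$. Since $S_A\le\sigma B^2$, it suffices to find a row with $\mathbb E(S_A-B)^+\ge\zeta$. This is immediate if some row has $\mathbb ES_A\ge(1+\beta)B$.

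Otherwise $\mu(h)=\mathbb EY_{h,1}/(1+\beta)$ is a packing. Its value is at least $(\theta-2\beta)R=\theta^2R$. Take the row given by Lemma 2.2, and apply Lemma 2.1 to the $2B$ variables $\sum_{h\in A'}Y_{h,\nu}$ and $\sum_{h\in A''}Y_{h,\nu}$. Here $pp'\ge\gamma/2$ and $\rho\ge\rho_0$, so $\mathbb E(S_A-B)^+\ge\zeta$.

It remains to estimate the parameters. Write $\varphi=\varphi(\epsilon)$. From $\ln(1/\theta)\le1+\varphi$ we get $\ell=O(1+\varphi)$. Hence $\ln\sigma$ and $\ln(1/\gamma)$ are $O(1+\varphi)$, and $\ln(1/\beta)=O(\Lambda)$.

For $\epsilon\le\frac12$, the number $\gamma$ is at least an absolute constant $\gamma_0\in(0,1)$. If $\epsilon\le\gamma_0/2$, then $\ln(1/\rho_0)\le2\epsilon^2/\gamma_0^2=O(\varphi)$. If $\epsilon>\gamma_0/2$, then $\varphi\ge\gamma_0^2/8$, and so $\ln(1/\rho_0)\le\ln(1/\gamma)=O(\varphi)$. In both cases $\ln(1/\xi)=O(\Lambda)$. □

## 3 Network Generation from a Fixed Template

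We now turn a $\sigma$-bounded packing system into a flow problem whose number of commodities does not depend on the size of the system. Put
$$\Delta=\sigma B,\qquad q=\lceil3\Delta/\beta\rceil,\qquad J=q^2\sigma^2,\qquad t=\lceil16\Delta/\xi\rceil,$$
$$\lambda=Jt\Delta^2,\qquad L=\lambda^2,\qquad g=3L(q+1),\qquad k_0=\lambda^{g+1}.$$
By Theorem 2.3, $\lambda$ and $g$ are $e^{O(\Lambda)}$. Therefore
$$\ln\ln k_0=O(\Lambda). \tag{2}$$

Fix $k\ge k_0$, and let $X=\{1,\dots,k\}$ be the set of commodities. A *block* is an array $\tau=(x_{i,\nu})$ of $\Delta$ elements of $X$, indexed by $i\in\mathbb Z_\sigma$ and $1\le\nu\le B$.

A *circuit of length $n$* in a list of blocks is a cyclic sequence of $n$ different members of the list. In each member two different positions are marked, an entrance and an exit. The element at each exit must equal the element at the next entrance. In particular, a circuit of length 1 is a block with a repeated element.

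**Lemma 3.1** *There is a list of blocks, each assigned one of $q^2$ windows and one of $\sigma^2$ colours, with the following properties.*

*(i) There is no circuit of length at most $g$.*

*(ii) Every $x\in X$ occurs in at most $L$ blocks.*

*(iii) Given any functions $y_i:X\to\{0,\dots,B\}$, $i\in\mathbb Z_\sigma$, call a block heavy if $\sum_{i,\nu}y_i(x_{i,\nu})>B$. If a uniformly random block is heavy with probability at least $\xi$, then every window contains a heavy block of every colour.*

**Proof.** For each of the $J$ pairs of a window and a colour, draw $tk$ blocks, with all entries independent and uniform.

Fix such a pair, and fix functions $y_i$ satisfying the hypothesis of (iii). The number of heavy blocks drawn for the pair is binomial with mean at least $16\Delta k$. By the Chernoff bound, it is at most $8\Delta k$ with probability at most $e^{-2\Delta k}$. There are at most $(B+1)^{\sigma k}\le e^{\Delta k}$ choices of the functions. So with probability at least $1-Je^{-\Delta k}>\frac12$, all these numbers exceed $8\Delta k$.

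The expected number of circuits of length $n$ is at most $(Jtk)^n\Delta^{2n}k^{-n}=\lambda^n$. Summing over $n\le g$ gives at most $\lambda^{g+1}\le k$.

A given block shares an element with at most $\lambda$ other blocks in expectation. Call it *crowded* if it shares an element with at least $L$ others. By Markov's inequality, the expected number of crowded blocks is at most $Jtk/\lambda\le k$.

Delete all crowded blocks and one block from each circuit of length at most $g$. This ensures (i) and (ii). With probability at least $\frac34$, at most $8k$ blocks are deleted. So with positive probability (iii) holds as well. □

Fix such a list, and order it so that the blocks of each window are consecutive.

**(3.1) The Template $G_0$**

For each block $\tau$ take a separate edge, the *gate* of $\tau$, with a left and a right end. For each $x\in X$ take two new vertices $s_x,t_x$, the terminals of $x$. Form a path $P_x$ from $s_x$ to $t_x$ that traverses, from left to right and in the order of the list, the gates of all blocks containing $x$. The connecting edges of $P_x$ are new edges used only by $P_x$. We call them *links*. The path $P_x$ has at most $2L+1\le3L$ edges.

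**Lemma 3.2** *Every cycle of $G_0$ has more than $g$ edges.*

**Proof.** Suppose that a cycle has at most $g$ edges. It avoids the terminals, which have degree one. Contract all gates. The links of the cycle then form a nonempty closed trail, which contains a cycle $Z$ whose vertices are different blocks.

The links of a single $P_x$ form a path after the contraction, so $Z$ uses links of at least two commodities. Consider the blocks at which the commodity changes along $Z$. They form a circuit of length at most $g$, contrary to Lemma 3.1(i). □

**(3.2) The Network $G$**

INPUT: A $\sigma$-bounded packing system with item set $M$ and target $R$.

1. Colour the rows greedily with $\sigma^2$ colours so that rows of the same colour are disjoint. Add singleton rows until every colour class partitions $M$. For every row $A$ fix an injection $\iota_A:A\to\mathbb Z_\sigma$.
2. For every block $\tau$, every row $A$ of the colour of $\tau$ and every $z\in\mathbb Z_\sigma$, create a separate gate $(\tau,A,z)$. Create the $2k$ terminals $s_x,t_x$.
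3. For every $h\in M$ and $x\in X$, create a *route* $P_{h,x}$ from $s_x$ to $t_x$, with its own new links. It traverses one gate, from left to right, for each block $\tau$ containing $x$, in the order of the list. If $x$ has position $(i,\nu)$ in $\tau$, and $A$ is the row of the colour of $\tau$ that contains $h$, this gate is $(\tau,A,i-\iota_A(h))$.
4. Give every edge capacity $B$, and every commodity $(s_x,t_x)$ the request $R$.

For $\tau=(x_{i,\nu})$, the routes through the gate $(\tau,A,z)$ are exactly
$$P_{h,x}\quad\text{with}\quad h\in A,\quad x=x_{z+\iota_A(h),\,\nu},\quad 1\le\nu\le B. \tag{3}$$
They belong to pairwise different commodities, since $\tau$ has no repeated element.

Let $\pi:G\to G_0$ be the projection that sends $(\tau,A,z)$ to the gate of $\tau$ and maps each $P_{h,x}$ isomorphically onto $P_x$. By the preceding observation,
$$\pi\text{ is injective on the edges at every nonterminal vertex of }G. \tag{4}$$
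Every terminal has degree $|M|$. Every edge lies on a route, so $|E|\le3L|M|k$.

**Lemma 3.3** *If the system has a packing of value $R$, then the network is fractionally solvable. If it has a 0-1 packing of value $R$, then the network is integrally solvable.*

**Proof.** Send $\mu(h)$ units along $P_{h,x}$, for all $h$ and $x$. Every commodity receives $R$ units, and every link carries at most one unit. By (3), the gate $(\tau,A,z)$ carries $B\mu(A)\le B$ units. □

For the converse we must control arbitrary flow paths. Cutting a path at all terminals on it divides it into *segments*. A path from $s_x$ to $t_x$ is *regular* if it has at most $q$ segments and at most $3Lq$ edges. It *follows $h$ in a window* if it contains all gates of $P_{h,x}$ whose blocks lie in that window. This condition is vacuous if $x$ does not occur in the window.

**Lemma 3.4** *A regular path follows some item in each window, with fewer than $q$ exceptional windows.*

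**Proof.** Let $Q$ be a regular path from $s_x$ to $t_x$. The connected graph $\pi(Q)\cup P_x$ has at most $3L(q+1)=g$ edges, so it is a tree by Lemma 3.2. In particular, the walk $\pi(Q)$ uses every edge of $P_x$.

By (4), the projection of a segment never uses the same edge twice in succession. It is therefore a path in this tree, and it meets $P_x$ in a subpath or not at all. Consequently $P_x$ can be cut at fewer than $q$ vertices into pieces, each contained in the projection of a single segment.

For a window $j$ in which $x$ occurs, let $P_x^j$ consist of the gates of $P_x$ in that window, together with the link preceding each of them. These are edge-disjoint subpaths of $P_x$. So fewer than $q$ of them have a cutting vertex in their interior.

Every other $P_x^j$ is the isomorphic image of a subpath $Q'$ of one segment. The first edge of $P_x^j$ is a link, and the corresponding edge of $Q'$ lies on a route $P_{h,x}$. Applying (4) at the successive inner vertices shows that $Q'$ coincides with $P_{h,x}$ along all of $P_x^j$. Thus $Q$ follows $h$ in window $j$. □

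**Theorem 3.5** *If the system is $\xi$-resistant, then every integer multiflow subject to the capacities has total value less than $\theta Rk$.*

**Proof.** Suppose not. Decompose the flow into simple paths of value one, discarding cycles. Keep exactly $\lceil\theta Rk\rceil\le Rk$ of these paths.

At most $B|M|$ segments end at each of the $2k$ terminals, so there are at most $B|M|k$ segments. The total length of the paths is at most $B|E|\le3LB|M|k$. Hence each of the two conditions for regularity fails for at most
$$B|M|k/q\le\Delta Rk/q\le\beta Rk/3$$
paths. Discard these paths.

By Lemma 3.4, in one of the $q^2$ windows at most $Rk/q\le\beta Rk/3$ of the remaining paths follow no item. Fix this window, and discard those paths too. At least $(\theta-\beta)Rk$ paths remain.

Assign to each remaining path an item that it follows in the window. Let $y_h(x)$ be the number of paths of commodity $x$ assigned to $h$. We can arrange that $y_h(x)\le B$:

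- If $x$ occurs in the window, the paths counted by $y_h(x)$ share a gate.
- Otherwise every assignment is allowed. Commodity $x$ has at most $B|M|$ paths, and we distribute them evenly over the items.

Let each $Y_{h,\nu}$ be the value of $y_h$ at an independent uniform element of $X$. This is a rounding of value $\frac1k\sum_{h,x}y_h(x)\ge(\theta-\beta)R$. By resistance, some row $A$ has $\mathbb P(S_A>B)\ge\xi$.

Apply Lemma 3.1(iii) with the function $y_h$ at index $\iota_A(h)$ for $h\in A$, and the zero function at all other indices. A uniformly random block is heavy with probability $\mathbb P(S_A>B)$. So our window contains a block $\tau=(x_{i,\nu})$ of the colour of $A$ with
$$\sum_{h\in A}\sum_{\nu=1}^B y_h\big(x_{\iota_A(h),\nu}\big)>B.$$
By (3), the paths counted in this sum are distinct and all use the gate $(\tau,A,0)$. This exceeds its capacity. □

## 4 NP-hardness and Integrality Gaps

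**Theorem 4.1** *The Theorem of Section 1(b) holds.*

**Proof.** By (2), we can choose $C$ so that (1) implies $k\ge k_0$. The template depends only on the constants $B$, $\epsilon$ and $k$. Hence (2.2) followed by (3.2) is a deterministic polynomial-time construction.

By Theorem 2.3 and Lemma 3.3, the resulting instance is always fractionally solvable, and it is of type (I) if the formula is satisfiable. By Theorems 2.3 and 3.5, it is of type (II) if the formula is far.

The network has at most $3L\sigma kR$ edges and at most twice as many vertices. Subdividing every edge makes it simple without changing the flow problem. Even then,
$$|V|+|E|\le15L\sigma kR\le k^2R,$$
because $k\ge\lambda^3\ge16L\sigma$.

Finally, far formulas exist, since the reduction in the Fact produces one from any unsatisfiable input. Fix one, with $n_0$ clauses. The union of $n$ variable-disjoint copies is again far, and gives an instance of type (II) with
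$$R=(n\,n_0)^\ell,\qquad n=1,2,\dots \tag{5}$$
□

**Corollary 4.2** *There is an absolute constant $\alpha>0$ with the following properties.*

*(i) The conclusion of the Theorem holds whenever $k\ge3$, $(\ln k)^{-\alpha}\le\epsilon\le\frac9{10}$ and $1\le B\le\alpha\epsilon^{-2}\ln\ln k$.*

*(ii) For fixed $k$ and $1\le B\le\alpha\ln\ln k$, it is NP-hard to approximate the maximum total value of an integer $k$-commodity flow within the factor $(\ln k)^{\alpha/B}$, even if all capacities equal $B$.*

**Proof.** Take $\alpha=1/(7C)$ and put $\kappa=\alpha\ln\ln k$. Condition (1) then reads $\Lambda\le7\kappa$.

In (i) we have $\varphi(\epsilon)\le2\epsilon^2$ and $\ln(1/\epsilon)\le\kappa$. Thus $\Lambda\le2\kappa+\ln(2\kappa/\epsilon^3)\le7\kappa$.

In (ii) choose $1-\epsilon=e^{-\kappa/B}$. Then $\epsilon\ge\frac12$ and $B\varphi(\epsilon)\le\kappa$. Thus $\Lambda\le\kappa+\ln(4B)\le5\kappa$. □

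**Corollary 4.3** *For every $0<\epsilon\le\frac9{10}$ there are arbitrarily large fractionally solvable instances with*
$$c\ge\frac\alpha2\,\epsilon^{-2}\ln\ln m\qquad\text{and}\qquad r\ge m^{0.9}$$
*in which no integer multiflow subject to $c$ serves a $(1-\epsilon)$-fraction of the total request.*

**Proof.** Take $k$ large and $B=\lfloor\alpha\epsilon^{-2}\ln\ln k\rfloor$. The numbers $\ell$ and $n_0$ in (5) do not depend on $k$, so we can choose $k^{20}\le R\le k^{21}$. Then $m\le|V|+|E|\le k^2R\le R^{1.1}$, which gives the bound on $r$. Also $m\le k^{23}$, so $\ln\ln m\le\ln\ln k+\ln23$, which gives the bound on $c$. □

## 5 Reducing Each Request by $2|V|$

It is observed in [13] that lowering every request by $|E|$ turns a fractionally solvable instance into an integrally solvable one. We replace $|E|$ by $2|V|$.

**Theorem 5.1** *For every fractionally solvable instance, an integer multiflow subject to $c$ with $f(d)\ge r(d)-2|V|$ for all $d\in D$ can be found in polynomial time.*

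**Proof.** Fix a reference orientation of $G$. Compute signed flows $x^d\in\mathbb Q^E$ of values $r(d)$ with $\sum_d|x^d(e)|\le c(e)$ for all $e$. Let $F_d$ be the set of edges on which $x^d$ is not an integer, and put $N=\sum_d|F_d|$.

*Case 1: $N>2|V||D|$.* We seek circulations $z^d$, supported on $F_d$, such that
$$\sum_d\operatorname{sign}(x^d(e))\,z^d(e)=0$$
for every edge $e$ lying in at least two of the sets $F_d$. There are $N$ unknowns and at most $|V||D|+N/2<N$ homogeneous equations, so a nonzero solution exists. Move $x$ in the direction $z$ until a further coordinate first becomes an integer.

Flow values do not change, and no coordinate crosses an integer. An edge in at least two of the sets $F_d$ keeps its load. On an edge in exactly one of them, the load stays at most the ceiling of its old value, and hence at most $c(e)$. So $x$ remains feasible, and $N$ decreases.

*Case 2: $N\le2|V||D|$.* Some commodity $d$ has $|F_d|\le2|V|$. Orient the edges according to $x^d$, and give them capacities $\lfloor|x^d(e)|\rfloor$. Every directed cut from the source to the sink of $d$ has capacity at least $r(d)-2|V|$. So there is an integer flow of at least this value.

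Fix this flow, subtract its loads from $c$, and delete $d$ from $D$. The capacities remain nonnegative integers, and the other fractional flows remain feasible.

We repeat these steps until $D$ is empty. Case 1 occurs at most $|D||E|$ times. Each $z$ can be chosen integral and of polynomial encoding length, and the move multiplies a common denominator of $x$ by one entry of $z$. Thus all numbers keep polynomial length. □

**Corollary 5.2** *For fixed $B$ and $\epsilon$, the request size needed in (1.1) is $\Theta(|V|)$.*

**Proof.** Requests of size $2|V|/\epsilon$ suffice by Theorem 5.1. For the lower bound, fix $k$ satisfying (1). Consecutive values of $R$ in (5) differ by a factor of at most $2^\ell$. After adding isolated vertices, we therefore have for every large $|V|$ an instance of type (II) with requests at least $|V|/(2^\ell k^2)$. □

## 6 Conclusion and Open Problems

1. No constant lower bound on the capacities gives a $\frac12$-factor guarantee for all $k$, even if the requests are required to exceed any given sublinear function of $|V|$. Unless P = NP, it does not give a polynomial-time approximation factor independent of $k$ either, even if the degree of the polynomial may depend on $k$.

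2. Corollary 4.3 has the dependence on $\epsilon$ found in [13], but with $\log\log m$ in place of $\log m$. Our arguments do not decide the range in between.

3. In terms of $k$ alone, and for large requests, we need capacities $\Omega(\epsilon^{-2}\log\log k)$ in the range of Corollary 4.2(i), while $O(k/\epsilon)$ suffices. Is the lower bound the right order?

4. For unit capacities and fixed $k$, routing the best single commodity is a $k$-approximation, and Corollary 4.2(ii) gives hardness $(\ln k)^\alpha$. Is a factor polylogarithmic in $k$ attainable?
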